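# On the Discretizations of Kohn-Sham Theory That Need No Gap Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the discretized Kohn-Sham (KS) model usually assumes a gap between the occupied and the unoccupied levels. We determine when this gap is automatic. Let the kinetic energy be a real symmetric $n\times n$ matrix with connected graph, and let $p$ real orbitals be occupied. The $p$th gap is open for every local potential in exactly four explicit cases. For $2\le p\le n-2$, these are a path and a cycle whose sign matches the parity of $p$. In the four cases, every global minimizer of the energy solves the KS equation, for every local ionic potential and every continuously differentiable density functional. In all other cases, and for every strictly convex density functional, the KS equation has no solution on a nonempty open set of ionic potentials. For the Hartree energy we also find the exact condition for local minimizers. We compute the best constant in the uniform well-posedness hypothesis over all potentials, and it is zero whenever $2\le p\le n-2$. The gap classification generalizes theorems of Fiedler and Shapiro, and it extends to fermions with a density-density interaction.

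## 1 Introduction

We work with the model of Liu, Wen, Wang, Ulbrich and Yuan [10]. Throughout, $1\le p\le n-1$. The orbitals are the columns of $X\in\mathbb R^{n\times p}$ with $X^TX=I$, and their density is $\rho=\operatorname{diag}(XX^T)$. Up to a factor of two, the total energy is

$$E_v(X)=\operatorname{tr}(X^TAX)+v^T\rho+\Phi(\rho).\tag{1.1}$$

Here $A=(a_{ij})$ is real symmetric and $v\in\mathbb R^n$ is a local ionic potential. In [10], $A=\frac12L$ for a discrete Laplacian $L$, and $\Phi(\rho)=\frac12\rho^TL^\dagger\rho+e^T\epsilon_{xc}(\rho)$, where $e$ is the vector of ones. We allow any $\Phi$ that is continuously differentiable near

$$\Delta=\{\rho\in[0,1]^n: e^T\rho=p\}.$$

This includes the Dirac exchange $-\frac34\gamma\sum_i|\rho_i|^{4/3}$. Convexity of $\Phi$ always refers to $\Delta$. The Hartree term is strictly convex if $L\succeq0$ and $\ker L\subset\mathbb Re$.

Write $H(V)=A+\operatorname{Diag}(V)$, with eigenvalues $\lambda_1(V)\le\dots\le\lambda_n(V)$. We say that $X$ *solves the KS equation* if its columns span an invariant subspace of $H(v+\nabla\Phi(\rho))$ belonging to the $p$ smallest eigenvalues.

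A $3\times3$ example in [10] shows that a global minimizer of (1.1) need not solve the KS equation. The authors recover this property from a large gap $\lambda_{p+1}-\lambda_p$. Their global convergence theorems for the self-consistent field (SCF) iteration at zero temperature assume *uniform well-posedness* (UWP), which means that

$$\delta_p(A):=\inf_{V\in\mathbb R^n}\big(\lambda_{p+1}(V)-\lambda_p(V)\big)>0.\tag{1.2}$$

Since $V$ is arbitrary, (1.2) is a property of the discretization and of $p$ alone. This suggests the question of the present paper. *For which pairs $(A,p)$ does the gap, or the passage from minimizers to the KS equation, hold for all potentials?*

We first answer this for minimizers, when the graph of $A$ is connected. Definition 2.1 gives a short list of *admissible* pairs, which depends only on the signs of the entries of $A$. These are exactly the pairs whose gap never closes. They are also exactly the pairs for which global minimizers solve the KS equation for all $v$ and $\Phi$. For any other pair and any strictly convex $\Phi$, however weak, the KS equation is unsolvable on a nonempty open set of $v$ (Theorem 2.7). On the standard two- and three-dimensional grids with at least six points per direction and $2\le p\le n-2$, complex orbitals do not remove this failure (Proposition 2.9). For the Hartree energy, Theorem 2.10 gives the exact condition under which all local minimizers solve the KS equation for all $v$.

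We then turn to the gap itself, and prove three results.

1. For real $A$, $\delta_p(A)=2\min_{i\ne j}|a_{ij}|$ if $(A,p)$ is admissible, and $\delta_p(A)=0$ otherwise (Theorem 3.2).
2. For complex Hermitian $A$, UWP is possible for every $p$. If $n\ge5$ and $2\le p\le n-2$, it forces a cyclic order on the sites (Theorem 3.5).
3. For real $A$ with connected graph and any fixed interaction that is diagonal in the occupation numbers, the many-body ground state is simple for all $V$ exactly when $(A,p)$ is admissible (Theorem 4.1).

Two cases of the gap problem are classical. Fiedler [5] proved that all gaps stay open for all $V$ only when the graph of $A$ is a path. The case $p=1$ is Shapiro's theorem in factor analysis [18]; see [15, Theorem 3] for a proof by Schur complements. Theorem 2.7 settles each $p$ separately.

The positive direction rests on the Perron-Frobenius theorem. Penz and van Leeuwen [16] apply it to one particle and to chains, and Carvalho Corso [3] treats the one-dimensional continuum. Mallory, Raz, Tamon and Zaslavsky [12] determined the signed graphs whose exterior powers are balanced, and our list is theirs. They do not consider potentials or gaps. Our contribution is the converse: when this sign argument is unavailable, its conclusions are false.

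For hopping of one sign, Marques, D'Amico and Pittalis [14] prove that the spectrum is simple for almost every potential. This is compatible with failure on an open set of $v$, because self-consistency can hold the total potential at a degeneracy. The recent analyses of KS minimizers that we know either assume that the lowest levels are occupied, as in the SCF results of [1], or bound the violation in energy [13].

Section 2 treats global and local minimizers. Section 3 concerns UWP, and Section 4 concerns interacting fermions. Section 5 summarizes the results.

## 2 Minimizers of the Energy and Solutions of the KS Equation

### 2.1 Admissible Pairs

The graph $G(A)$ has vertices $1,\dots,n$, and $i\ne j$ are adjacent if $a_{ij}\neq0$. The *sign* $s(C)$ of a cycle $C$ is the sign of $\prod_{ij\in C}(-a_{ij})$. A *switching* replaces $A$ by $DAD$, where $D$ is diagonal with entries $\pm1$. It changes neither the signs of cycles nor the problems above. All cycles have sign $1$ if and only if some switching makes all off-diagonal entries nonpositive [6].

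**Definition 2.1.** The pair $(A,p)$ is *admissible* if $G(A)$ is connected and one of the following holds:

- (a) $p=1$, and every cycle has sign $1$;
- (b) $p=n-1$, and every cycle $C$ has sign $(-1)^{|C|}$;
- (c) $G(A)$ is a path;
- (d) $G(A)$ is a cycle of sign $(-1)^{p-1}$.

For $p=1$, cases (c) and (d) are contained in (a). For $p=n-1$, they are contained in (b). The *particle-hole exchange* $(A,p)\mapsto(-A,n-p)$ preserves admissibility. It corresponds to replacing the occupied space by its orthogonal complement.

**Example 2.2.** The three-point Laplacian is admissible for all $p$ with Dirichlet conditions, and exactly for odd $p$ with periodic conditions. The five- and seven-point Laplacians, on grids with at least three points per direction, are admissible for $p=1$ and for no $2\le p\le n-2$. The fourth-order stencil $(1,-16,30,-16,1)$ contains triangles of sign $-1$, so it is not admissible even for $p=1$. The counterexample of [10] is a triangle of sign $-1$ with $p=1$.

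### 2.2 The Gap for Admissible Pairs

The additive compound $H^{[p]}$ of a symmetric matrix $H$ is indexed by the $p$-subsets $S$ of $\{1,\dots,n\}$. Its diagonal entries are $\sum_{i\in S}h_{ii}$. If $S'=(S\setminus\{i\})\cup\{j\}$ with $i\in S$ and $j\notin S$, then

$$H^{[p]}_{SS'}=(-1)^\nu h_{ij},$$

where $\nu$ counts the elements of $S$ strictly between $i$ and $j$. All other entries vanish. The eigenvalues of $H^{[p]}$ are the sums of $p$ eigenvalues of $H$ with distinct indices. If $G(A)$ is connected, so is $G(A^{[p]})$ [16, Lemma 4]. We call $A^{[p]}$ *balanced* if some switching makes its off-diagonal entries nonpositive.

**Lemma 2.3.** *If $(A,p)$ is admissible, then $A^{[p]}$ is balanced. If $G(A)$ is connected and $A^{[p]}$ is balanced, then the lowest eigenvalue of $H(V)^{[p]}+W$ is simple for every $V$ and every real diagonal $W$. In particular, $\lambda_p(V)<\lambda_{p+1}(V)$ for every $V$.*

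*Proof.* Renumbering or switching $A$ conjugates $A^{[p]}$ by a signed permutation matrix. Case (a) is immediate. In case (b), the entry between the complements of $\{i\}$ and $\{j\}$ is $-(-1)^{i+j}a_{ij}$, so case (a) applies to $-A$.

In cases (c) and (d), we may assume that the vertices are numbered along the graph and that $a_{j,j+1}<0$. These edges have $\nu=0$. In case (d), the remaining edge has $\nu=p-1$, and $(-1)^{p-1}a_{1n}<0$.

The second statement is the Perron-Frobenius theorem. For $W=0$, the two lowest eigenvalues differ by $\lambda_{p+1}(V)-\lambda_p(V)$. ∎

### 2.3 Densities That Require Fractional Occupations

Let $\mathcal P$ be the set of real orthogonal projectors of rank $p$, and let

$$\mathcal K=\{P=P^T:\ 0\preceq P\preceq I,\ \operatorname{tr}P=p\}.$$

The energy depends only on $P=XX^T$, and the same formula defines $E_v(P)$ on $\mathcal K$. The map $X\mapsto XX^T$ is continuous and open onto $\mathcal P$, so local minimizers correspond.

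We use Ky Fan's principle in the following form. Let $P_-$ be the spectral projector of $H$ for the eigenvalues below $\lambda_p$. A matrix $P\in\mathcal K$ minimizes $\operatorname{tr}(HP)$ over $\mathcal K$ if and only if

$$P=P_-+\Gamma,\quad\text{with the range of }\Gamma\text{ in }\ker(H-\lambda_pI).\tag{2.1}$$

If $\lambda_p<\lambda_{p+1}$, the minimizer is unique and lies in $\mathcal P$. A projector $P\in\mathcal P$ with density $\rho$ solves the KS equation exactly when it is such a minimizer for $H=H(v+\nabla\Phi(\rho))$.

Following Levy and Lieb [8, 9], define for $\rho\in\Delta$

$$T(\rho)=\min_{P\in\mathcal K,\ \operatorname{diag}P=\rho}\operatorname{tr}(AP),\qquad T_0(\rho)=\min_{P\in\mathcal P,\ \operatorname{diag}P=\rho}\operatorname{tr}(AP),$$

with $\min\emptyset=+\infty$. Both functions are lower semicontinuous by compactness. Moreover, $T$ is finite and convex on the polytope $\Delta$, hence continuous [17, Theorem 10.2]. Therefore

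$$\mathcal N=\{\rho\in\Delta: T(\rho)<T_0(\rho)\}$$

is relatively open in $\Delta$. As in [4], $T$ has a subgradient $-V$ at each relative interior point $\rho$ of $\Delta$. That is,

$$T(\rho)+V^T\rho\le T(\rho')+V^T\rho'\quad\text{for all }\rho'\in\Delta.\tag{2.2}$$

Because $\mathcal N$ is open, we may look for its points on the boundary of $\Delta$. There the problem reduces exactly to a principal submatrix, and we need only two kinds of submatrices.

We use two elementary facts. First, inertia is additive under Schur complements, and the kernel of a matrix projects isomorphically onto the kernel of its Schur complement. Second, for a Hermitian $3\times3$ matrix $(b_{jk})$,

$$b_{12}b_{23}b_{31}>0\ \Longrightarrow\ b_{jk}=u_j\bar u_k\ \ (j\ne k)\tag{2.3}$$

for a vector $u$ without zero entries. Indeed, take $u_1=(b_{12}b_{23}b_{31})^{1/2}/|b_{23}|$ and $u_j=b_{j1}/u_1$ for $j=2,3$.

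**Lemma 2.4.** *Let $B$ be real symmetric of order $m$, and let $1\le q\le m-1$. Suppose that $G(B)$ is a cycle of sign $(-1)^q$, or that $G(B)$ is the claw $K_{1,3}$ and $q=2$. Then, for some real diagonal $D$, the matrix $B+D$ has exactly $q-1$ negative eigenvalues and a two-dimensional kernel. Moreover, three of the coordinate functionals are pairwise linearly independent on this kernel.*

*Proof.* If $u\in\mathbb R^3$ has no zero entry, any two coordinates are independent on the plane $u^Tx=0$.

For the claw, make the diagonal zero, and let $u$ contain the three edge weights. The eigenvalues are $-\|u\|,0,0,\|u\|$. The kernel consists of the vectors that vanish at the center and satisfy $u^Tx=0$ on the leaves.

For a triangle, (2.3) applied to $(-1)^{q-1}B$ lets us choose $B+D=(-1)^{q-1}uu^T$.

For the cycle $1,\dots,m$ with $m\ge4$, we use induction. Set the $(m,m)$ entry to $h=\pm1$ and eliminate it. The Schur complement has a free diagonal. Its graph is a cycle of length $m-1$, closed by the entry $-b_{1m}b_{m,m-1}/h$, so its sign is $h(-1)^q$. If $q\le m-2$, take $h=1$ and apply the induction hypothesis with $q$. If $q=m-1$, take $h=-1$ and apply it with $q-1$. In both cases $B+D$ has $q-1$ negative eigenvalues, and the assertions on the kernel carry over. ∎

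**Lemma 2.5.** *If $G(A)$ is connected and $(A,p)$ is not admissible, then $\mathcal N\ne\emptyset$.*

*Proof.* We first find a set $\mathcal I$ of $m$ sites and an integer $q$ such that $B=A_{\mathcal I\mathcal I}$ satisfies the hypothesis of Lemma 2.4 and

$$0\le p-q\le n-m.\tag{2.4}$$

- If $p=1$, take a shortest cycle of sign $-1$, and $q=1$. This cycle has no chord, since a chord would split it into two shorter cycles whose signs have product $-1$.
- If $p=n-1$, the same argument for $-A$ gives a chordless cycle of sign $(-1)^{m-1}$. Take $q=m-1$.
- If $2\le p\le n-2$ and all degrees are at most two, then $G(A)$ is a cycle of sign $(-1)^p$. Take all sites and $q=p$.
- If $2\le p\le n-2$ and some vertex has three neighbors, there is an induced claw or a triangle. For the claw take $q=2$. For the triangle take the $q\in\{1,2\}$ for which its sign is $(-1)^q$.

Let $D$ be given by Lemma 2.4, and let $P_-$ be the negative spectral projector of $B+D$. Let $U\in\mathbb R^{m\times2}$ have rows $u_i^T$, and let its columns be an orthonormal basis of the kernel. Put

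$$P^*=P_-+\tfrac12UU^T,\qquad r=\operatorname{diag}P^*.$$

By (2.1), $P^*$ minimizes $\operatorname{tr}((B+D)P)$ for $q$ particles. So it attains $T(r)$ for the pair $(B,q)$.

Suppose that a projector with diagonal $r$ also attains $T(r)$. Then it is a minimizer as well, so it equals $P_-+Uyy^TU^T$ for a unit vector $y\in\mathbb R^2$. Comparing diagonals gives $(u_i^Ty)^2=\frac12\|u_i\|^2$ for all $i$. Hence every $u_i$ lies on one of the two lines at $45^\circ$ to $y$. This is impossible for three pairwise independent vectors. Thus $T(r)<T_0(r)$ for $(B,q)$.

By (2.4), we can extend $r$ to $\rho\in\Delta$ using only zeros and ones. If $P\in\mathcal K$ has $P_{kk}\in\{0,1\}$, its $k$th row vanishes off the diagonal. Hence $T(\rho)$ and $T_0(\rho)$ differ from their counterparts for $(B,q)$ by the same constant, and $\rho\in\mathcal N$. ∎

### 2.4 Global Minimizers

**Lemma 2.6.** *Let $\Phi$ be strictly convex. For each $v$, all solutions of the KS equation have the same density. If $\mathcal N\neq\emptyset$, the KS equation has no solution for $v$ in a nonempty open set.*

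*Proof.* The function $T(\rho)+v^T\rho+\Phi(\rho)$ has a unique minimizer $\rho(v)$ on $\Delta$. By compactness and uniqueness, $\rho(v)$ is continuous in $v$.

Let $P\in\mathcal P$ solve the KS equation and have density $\rho$. For $P'\in\mathcal K$, convexity gives

$$E_v(P')-E_v(P)\ge\operatorname{tr}\big(H(v+\nabla\Phi(\rho))(P'-P)\big)\ge0.$$

Thus $P$ minimizes $E_v$ over $\mathcal K$. It follows that $\rho=\rho(v)$ and $\operatorname{tr}(AP)=T(\rho)$, so $\rho(v)\notin\mathcal N$.

Consequently there is no solution on the open set $\{v:\rho(v)\in\mathcal N\}$. If $\mathcal N\ne\emptyset$, it contains a relative interior point $\bar\rho$ of $\Delta$. Take $V$ from (2.2) at $\bar\rho$, and put $\bar v=V-\nabla\Phi(\bar\rho)$. Both $T(\rho)+V^T\rho$ and $\Phi(\rho)-\nabla\Phi(\bar\rho)^T\rho$ are minimized at $\bar\rho$. Hence $\rho(\bar v)=\bar\rho$, and the open set is nonempty. ∎

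**Theorem 2.7.** *Let $A$ be real symmetric with connected graph, and let the orbitals be real. The following statements are equivalent.*

1. *The pair $(A,p)$ is admissible.*
2. *For every $V\in\mathbb R^n$, we have $\lambda_p(V)<\lambda_{p+1}(V)$.*
3. *For every $v$ and every continuously differentiable $\Phi$, each global minimizer of $E_v$ solves the KS equation.*
4. *For some strictly convex $\Phi$, the KS equation is solvable for a dense set of $v$.*

*If they fail, then for every strictly convex $\Phi$ the KS equation has no solution on a nonempty open set of $v$.*

*Proof.* Lemma 2.3 shows that 1 implies 2.

Assume 2, and let $\rho$ be a relative interior point of $\Delta$. By (2.2), a matrix attaining $T(\rho)$ minimizes $\operatorname{tr}(H(V)P)$ over $\mathcal K$. It therefore lies in $\mathcal P$. Thus the open set $\mathcal N$ misses the relative interior of $\Delta$, and is empty.

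Consequently, for every $P'\in\mathcal K$ some projector has the same density and no larger energy. So a global minimizer $P$ over $\mathcal P$, with density $\rho$, also minimizes $E_v$ over the convex set $\mathcal K$. The first-order condition is

$$\operatorname{tr}\big(H(v+\nabla\Phi(\rho))(P'-P)\big)\ge0\quad\text{for all }P'\in\mathcal K.$$

This is the KS equation, which proves 3.

Since global minimizers exist, 3 implies 4. Finally, if 1 fails, Lemmas 2.5 and 2.6 give the last assertion, so 4 fails. ∎

**Remark 2.8.** The equivalence of 1 and 2 for $p=1$ is Shapiro's theorem. Requiring it for all $p$ leaves only paths, which is Fiedler's theorem for irreducible matrices.

Some convexity is needed in the last assertion. If $\Phi$ is concave, the minimum over $\mathcal K$ is attained in $\mathcal P$, so global minimizers solve the KS equation for every $A$. The sum of the Hartree and Dirac terms is covered by statement 3, but in general not by the last assertion.

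### 2.5 Complex Orbitals on Grids

The density in the proof of Lemma 2.5 is attained by the complex vector $y=(1,\mathrm i)^T/\sqrt2$. On grids, a threefold degeneracy closes this loophole.

**Proposition 2.9.** *Let $A$ be a positive multiple of the five- or seven-point Laplacian, with Dirichlet or periodic conditions and at least six grid points in each direction. Let $2\le p\le n-2$, and let $\Phi$ be strictly convex. Then, for a nonempty open set of $v$, the KS equation has no solution even with complex orbitals.*

*Proof.* Let $\mathcal P$ and $\mathcal K$ now consist of Hermitian matrices. Then (2.1), (2.2) and Lemma 2.6 hold with the same proofs, so it suffices to show that $\mathcal N\neq\emptyset$.

In a planar patch $\{0,\dots,4\}^2$, let $\mathcal I$ consist of the 16 boundary points together with $(2,2),(2,1),(1,2),(3,2)$. These 20 sites induce a copy of $K_4$ in which every edge is subdivided. The patch is bipartite, so both $A_{\mathcal I\mathcal I}$ and $-A_{\mathcal I\mathcal I}$ can be switched to have nonpositive off-diagonal entries. Since $n\ge36$, particle-hole exchange lets us assume $p\le n-18$. Then (2.4) holds with $q=2$ and $m=20$.

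Let $B$ be the switched submatrix. Eliminate the subdividing vertices one at a time, choosing positive pivots. On each edge of $K_4$, choose the last pivot so that the resulting off-diagonal entry is $-1$. Choose the four remaining diagonal entries so that the Schur complement is $-ee^T$. The resulting matrix $B+D$ has one negative eigenvalue, and its kernel is parametrized by $\{x\in\mathbb R^4:e^Tx=0\}$.

At the last vertex eliminated on the edge $jk$, a kernel vector has the value $\alpha x_j+\beta x_k$, with constants $\alpha,\beta>0$. Hence the squares of the coordinate functionals span all quadratic forms on the kernel.

Now argue as in Lemma 2.5, with a real $U\in\mathbb R^{20\times3}$ and $P^*=P_-+\frac13UU^T$. A projector with the same density and kinetic energy has the form $P_-+Uyy^*U^T$ with $y\in\mathbb C^3$. Comparing diagonals gives $\operatorname{Re}(yy^*)=\frac13I$. This is impossible, because $\operatorname{Re}(yy^*)$ has rank at most two. Extending the density by zeros and ones gives a point of $\mathcal N$. ∎

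### 2.6 Local Minimizers

We return to real orbitals. For local minimizers, the sizes of the entries of $A$ matter as well as their signs.

**Theorem 2.10.** *Let $G(A)$ be connected. Let $\Phi(\rho)=\frac12\rho^TJ\rho$, where $J$ is symmetric and positive definite on $e^\perp$. Then every local minimizer of $E_v$ solves the KS equation, for every $v$, if and only if $(A,p)$ is admissible and*

$$R_{ij}:=J_{ii}-2J_{ij}+J_{jj}\le4|a_{ij}|\quad\text{for all }i\ne j.\tag{2.5}$$

*The sufficiency remains valid if a concave $C^1$ function, such as the Dirac exchange, is added to $\Phi$. For the quadratic $\Phi$, if the condition fails, then a local minimizer that does not solve the KS equation exists for a nonempty open set of $v$.*

*Proof.* *Sufficiency.* Since $R_{ij}>0$, condition (2.5) makes $G(A)$ complete. Admissibility then gives $p\in\{1,n-1\}$. Particle-hole exchange preserves $J$ and concavity, so we may assume $p=1$. After switching, $a_{ij}<0$ for all $i\ne j$.

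Suppose that a local minimizer $x$ has entries of both signs. Write $x=x(r_0)$ with $0<r_0<1$, where

$$x(r)=\sqrt r\,\sqrt\mu-\sqrt{1-r}\,\sqrt\nu.$$

Here $\mu$ and $\nu$ are probability vectors with disjoint supports, and roots are taken entrywise. The density $r\mu+(1-r)\nu$ is affine in $r$. Hence

$$E_v(x(r))=2c\sqrt{r(1-r)}+\tfrac12\kappa r^2+(\text{a concave function of }r),$$

where $c=\sum_{i,j}|a_{ij}|\sqrt{\mu_i\nu_j}>0$ and $\kappa=(\mu-\nu)^TJ(\mu-\nu)$.

We have $\mu-\nu=\sum_{i,j}\mu_i\nu_j(e_i-e_j)$. Jensen's inequality and (2.5) therefore give

$$\kappa\le\sum_{i,j}\mu_i\nu_jR_{ij}\le4\sum_{i,j}|a_{ij}|\mu_i\nu_j\le4c.$$

The second derivative of $2\sqrt{r(1-r)}$ is $-\frac12(r(1-r))^{-3/2}$. This is at most $-4$, with equality only at $r=\frac12$. So $E_v(x(r))$ is strictly concave on $(0,1)$ and cannot have a local minimum at $r_0$.

Thus $x$ has one sign. By stationarity it is an eigenvector of $H(v+\nabla\Phi(\rho))$. It is not orthogonal to the positive Perron vector, so it belongs to the lowest eigenvalue.

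*Necessity.* If $(A,p)$ is not admissible, apply Theorem 2.7 to a global minimizer. Suppose then that $(A,p)$ is admissible and $R_{ij}>4|a_{ij}|$ for some $i\ne j$. By Lemmas 2.3 and 2.6, at most one projector solves the KS equation for each $v$. It therefore suffices to produce two local minimizers.

Choose a set $K$ of $p-1$ sites other than $i$ and $j$, and define

$$N(P)=\sum_{k\in K}(1-P_{kk})+\sum_{k\notin K\cup\{i,j\}}P_{kk}\ \ge0.$$

The zeros of $N$ in $\mathcal P$ are the matrices $\sum_{k\in K}e_ke_k^T+xx^T$ with $x=\sqrt r\,e_i\pm\sqrt{1-r}\,e_j$. For a suitable value of $v_i-v_j$, the energy on this circle is

$$\pm2a_{ij}\sqrt{r(1-r)}+\tfrac12R_{ij}\big(r-\tfrac12\big)^2+\text{const}.$$

Since $R_{ij}>4|a_{ij}|$, both points $P_\pm$ with $r=\frac12$ are strict local minimizers on the circle.

Take disjoint closed balls $\mathcal B_\pm\subset\mathcal P$ around $P_\pm$, so small that $P_\pm$ is the only minimizer of $E_v$ on $\mathcal B_\pm\cap\{N=0\}$. As $\tau\to\infty$, the minimizers of $E_v+\tau N$ on $\mathcal B_\pm$ converge to $P_\pm$, by compactness. So, for large $\tau$, the minimum on each ball is smaller than the minimum on its boundary.

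Up to a constant, $E_v+\tau N$ is the energy for another ionic potential. The two strict inequalities persist under small changes of this potential. This gives two distinct local minimizers on an open set of potentials. ∎

In the notation of [10], condition (2.5) reads $L^\dagger_{ii}-2L^\dagger_{ij}+L^\dagger_{jj}\le2|L_{ij}|$. It holds for $L=nI-ee^T$, and it fails whenever $L$ has a zero off-diagonal entry. On a path with $n\ge3$, therefore, global minimizers always solve the KS equation while local minimizers need not, however weak the Hartree term is.

## 3 Analysis of Uniform Well-Posedness

### 3.1 The Best Constant for Real Matrices

Definition (1.2) also makes sense for complex Hermitian $A$, with $V$ still real.

**Lemma 3.1.** *Let $A$ be Hermitian, and let $\mathcal I$ be a set of $m$ sites. If $1\le q\le m-1$ and (2.4) holds, then $\delta_p(A)\le\delta_q(A_{\mathcal I\mathcal I})$. In particular, $\delta_p(A)\le2\min_{i\ne j}|a_{ij}|$.*

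*Proof.* Fix $V$ on $\mathcal I$, and put $B=H(V)_{\mathcal I\mathcal I}$. Outside $\mathcal I$, let $V$ equal $-\tau$ on $p-q$ sites and $\tau$ on the others.

Fix a real $\lambda$ outside the spectrum of $B$, and let $\tau\to\infty$. The block of $H(V)-\lambda I$ outside $\mathcal I$ eventually has exactly $p-q$ negative eigenvalues, and its inverse tends to zero. So its Schur complement tends to $B-\lambda I$. Counting negative eigenvalues shows that $\lambda_{p-q+k}(V)\to\lambda_k(B)$ for $1\le k\le m$. This proves the inequality.

For the last statement take $\mathcal I=\{i,j\}$ and $q=1$. ∎

**Theorem 3.2.** *For every real symmetric $A$,*

$$\delta_p(A)=\begin{cases}2\min_{i\ne j}|a_{ij}|&\text{if }(A,p)\text{ is admissible},\\0&\text{otherwise}.\end{cases}$$

*In particular, $\delta_p(A)=0$ whenever $2\le p\le n-2$.*

*Proof.* By Lemma 3.1, we may assume that $G(A)$ is complete. If $(A,p)$ is not admissible, the gap closes by Theorem 2.7.

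If $(A,p)$ is admissible, then $p\in\{1,n-1\}$. As before, we may assume that $p=1$ and $a_{ij}<0$ for $i\ne j$. Let $\psi>0$ and $y$ be orthonormal eigenvectors for $\lambda_1(V)$ and $\lambda_2(V)$, and put $f_i=y_i/\psi_i$. The equation for $\psi$ and Lagrange's identity give, respectively,

$$\lambda_2-\lambda_1=\sum_{i<j}|a_{ij}|\psi_i\psi_j(f_i-f_j)^2,\qquad1=\sum_{i<j}\psi_i^2\psi_j^2(f_i-f_j)^2.$$

Since $\psi_i\psi_j\le\frac12$, we obtain $\lambda_2-\lambda_1\ge2\min_{i\ne j}|a_{ij}|$. Lemma 3.1 gives the reverse bound for $\delta_1(A)$.

Finally, an admissible pair with $2\le p\le n-2$ is a path or a cycle on at least four vertices, so it has a zero off-diagonal entry. ∎

**Remark 3.3.** The authors of [10] regard their gap assumptions as unrealistic. Theorem 3.2 shows that the UWP hypothesis of their Theorems 4.3 and 5.1 cannot be met at all when $2\le p\le n-2$. This does not concern their local or Fermi-Dirac results. Nor does it concern the version of UWP in [2], which asks for a gap only along the iterates.

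### 3.2 Complex Hermitian Matrices

Theorem 3.2 depends on $A$ being real, as the following example shows.

**Example 3.4.** Let $z_1,\dots,z_n$ be distinct points of the unit circle. Put $a_{jj}=0$ and $a_{jk}=z_k/(z_j-z_k)$ for $j\ne k$. Then $A$ is Hermitian, and $Z=\operatorname{Diag}(z)$ satisfies

$$ZH(V)Z^*+I=H(V)+ee^T.$$

Rank-one interlacing gives $\lambda_p(V)+1\le\lambda_{p+1}(V)$ for all $p$ and $V$. If two of the points are antipodal, then $\delta_p(A)=1=2\min_{j\ne k}|a_{jk}|$ for every $p$. This matrix and its rank-one identity are known from the Calogero-Sutherland system [7].

The sites in this example lie on a circle. The next theorem shows that a cyclic order is always present.

**Theorem 3.5.** *Let $A$ be Hermitian, $n\ge5$ and $2\le p\le n-2$. If $\delta_p(A)>0$, then the sites can be numbered so that*

$$\operatorname{Im}(a_{jk}a_{kl}a_{lj})>0\quad\text{whenever }j<k<l.$$

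*Proof.* Particle-hole exchange only reverses the order, so we may assume $p\le n-3$. By Lemma 3.1, all off-diagonal entries are nonzero, and every principal submatrix of order three or four has $\delta_1>0$ and $\delta_2>0$.

By (2.3), applied to $A$ or $-A$, no product $a_{jk}a_{kl}a_{lj}$ over three distinct sites is real. Let $\chi(j,k,l)=\pm1$ be the sign of its imaginary part. The function $\chi$ is alternating. We claim that no four distinct sites satisfy

$$\chi(i,j,k)=\chi(i,k,l)=\chi(i,l,j).\tag{3.1}$$

In the submatrix on these four sites, set the $(i,i)$ entry to $1/t$ and eliminate it. The Schur complement has a free diagonal and off-diagonal entries $a_{bc}-ta_{bi}a_{ic}$. Their product over $(b,c)=(j,k),(k,l),(l,j)$ is

$$f(t)=-|a_{ij}a_{ik}a_{il}|^2\prod_{(b,c)}(t-w_{bc}),\qquad w_{bc}=\frac{a_{ib}a_{bc}a_{ci}}{|a_{ib}a_{ic}|^2}.$$

Under (3.1), the three roots lie in the same open half-plane. So the argument of $f$ changes by $\pm3\pi$ along the real line, and $f(t)>0$ for some real $t$. This $t$ is nonzero, because $f(0)$ is not real.

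By (2.3), we can choose the diagonal so that the Schur complement is $uu^*$. The $4\times4$ matrix then has nullity two. It has no negative eigenvalue if $t>0$, and one if $t<0$. Hence its $\delta_1$ or its $\delta_2$ vanishes, a contradiction. This proves the claim.

For $j,k\neq1$, write $j\prec k$ if $\chi(1,j,k)=1$. By the claim, this tournament has no directed triangle, so it is a linear order. Number the sites $2,\dots,n$ accordingly. If $1<j<k<l$ and $\chi(j,k,l)=-1$, then

$$\chi(k,l,1)=\chi(k,1,j)=\chi(k,j,l)=1,$$

which again contradicts the claim. ∎

A permutation of the sites that preserves $A$ up to conjugation by a diagonal unitary matrix also preserves $\chi$. Under the hypotheses of Theorem 3.5, such permutations therefore form a cyclic group. So, in this range of $n$ and $p$, UWP fails for every translation-invariant matrix on $(\mathbb Z/N\mathbb Z)^d$ with $d\ge2$, including those with Bloch phases or a uniform magnetic field.

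## 4 The Gap for Interacting Fermions

The matrix $H(V)^{[p]}+W$, with $W$ real and diagonal, describes $p$ spinless fermions on the sites. Every density-density interaction has this form. We show that no such interaction changes the classification. The proof adapts the sign-change argument of Longuet-Higgins [11].

**Theorem 4.1.** *Let $A$ be real symmetric with connected graph, and fix a real diagonal $W$. The lowest eigenvalue of $H(V)^{[p]}+W$ is simple for every $V\in\mathbb R^n$ if and only if $(A,p)$ is admissible.*

*Proof.* Sufficiency is Lemma 2.3. Conversely, suppose that the lowest eigenvalue is always simple. Since $\mathbb R^n$ is simply connected, there is a continuous real unit ground state $\Psi(V)$. Put

$$\mathcal H_0=A^{[p]}+W,\qquad M=\|\mathcal H_0\|_2,\qquad V(S)=\sum_{i\in S}V_i.$$

The Hamiltonian is $\mathcal H_0$ plus the diagonal matrix with entries $V(S)$.

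For each $p$-subset $S$, consider the nonempty convex set

$$C_S=\{V: V_j-V_i>2M\text{ for all }i\in S,\ j\notin S\}.$$

The coordinate $\Psi_S$ does not vanish on $C_S$. Otherwise the energy of $\Psi$ would exceed $V(S)+M$, which is at least the diagonal entry of the Hamiltonian at $S$. Let $\sigma_S$ be the constant sign of $\Psi_S$ on $C_S$.

Let $S'=(S\setminus\{i\})\cup\{j\}$ with $h:=A^{[p]}_{SS'}\ne0$. Consider the segment of potentials

$$V_i=-t,\qquad V_j=t,\qquad |t|\le M+1,$$

with $V=-\tau$ on $S\cap S'$ and $V=\tau$ on the remaining sites. For large $\tau$, it joins $C_{S'}$ to $C_S$.

Add $(p-1)\tau$ to the Hamiltonian. Its $2\times2$ block $B(t)$ on $\{S,S'\}$ then does not depend on $\tau$. The potential energy of every other subset is at least $\tau-M-1$, while the ground state energy is at most $\lambda_1(B(t))$. It follows that, as $\tau\to\infty$ and $t\to t_0$, every limit point of $\Psi$ is supported on $\{S,S'\}$ and is a ground state of $B(t_0)$. Since $h\neq0$, such a ground state satisfies $h\Psi_S\Psi_{S'}<0$.

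By compactness, for large $\tau$ this inequality holds on the whole segment. Neither coordinate changes sign along the segment, so $h\sigma_S\sigma_{S'}<0$.

Thus the signs $\sigma_S$ show that $A^{[p]}$ is balanced. Lemma 2.3 gives statement 2 of Theorem 2.7, so $(A,p)$ is admissible. ∎

## 5 Conclusion

For a real kinetic energy matrix with connected graph and real orbitals, we have determined when the gap assumptions of [10] can be dropped for all potentials. Table 1 collects the answers. For $2\le p\le n-2$, the first three properties hold only on paths and on cycles of the right sign, and the last two never hold.

**Table 1.** Properties required for all potentials.

| Property | Necessary and sufficient condition |
|---|---|
| The $p$th gap is open, with or without a diagonal interaction | $(A,p)$ is admissible |
| Global minimizers solve the KS equation for every $C^1$ functional $\Phi$ | $(A,p)$ is admissible |
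| The KS equation is solvable for a given strictly convex $\Phi$ | $(A,p)$ is admissible |
| Local minimizers solve the KS equation for a strictly convex $\Phi=\frac12\rho^TJ\rho$ | $(A,p)$ is admissible and $J_{ii}-2J_{ij}+J_{jj}\le4\lvert a_{ij}\rvert$ for all $i\ne j$ |
| UWP holds with a constant $\delta>0$ | $(A,p)$ is admissible and $\delta\le2\min_{i\ne j}\lvert a_{ij}\rvert$ |

For complex orbitals and for complex Hermitian matrices, Proposition 2.9 and Theorem 3.5 give obstructions but not a full classification.
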